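# A Square-Root Law for Implicit Feedback: Semi-supervised Matrix Completion without Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In the semi-supervised matrix completion model of Ledent, Soo and Hieu, unlabeled interactions are drawn from a low-rank distribution $P$ whose row and column spaces contain those of the rating matrix. Their guarantees depend on the condition number of $P$, and their well-conditioned examples are block models. We ask how much unlabeled data can reveal when there are no clusters, in the sense that user and item features follow arbitrary log-concave laws. We show that the nonnegativity of $P$ alone imposes a ceiling. If a user–item inner product is negative with probability at most $e^{-p}$, then $\lambda$ interactions carry $O(\sqrt\lambda+\lambda/p)$ nats about a user, in every dimension, and this order is attained. Consequently, a rating matrix of effective rank $r$ requires either $\Omega(r)$ labeled or $\Omega(r\min(r,p))$ unlabeled samples per row. The optimal number of unlabeled samples per row is of order $r^2$ for models that are always nonnegative, and $r\min(r,\log n)$ when only a sampled $n\times n$ matrix must be. The proofs rest on a dimension-free lower bound for the Laplace transform of the inner product of two log-concave vectors.

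## 1 Introduction

Completing an $m\times n$ matrix $G$ of rank $r$ ordinarily takes about $r$ ratings per row. Ledent, Soo and Hieu (2025) proposed a model in which clicks replace most of these ratings. Entries are sampled from a distribution $P$ of rank $d$, whose row and column spaces contain those of $G$. With $M$ unlabeled and $N$ labeled samples, they obtain a bound of order
$$\widetilde O\left(\sqrt{(m+n)r/M}+\sqrt{dr/N}\right),$$
treating the condition number $\kappa_*$ of $P$ as a constant.

Unlike ordinary side information, $P$ must be entrywise nonnegative. Block models meet this constraint easily, but it is costly for other populations. Suppose that $P_{ij}\propto1+\rho\langle x_i,y_j\rangle$, with features uniform in an $r$-dimensional cube. Nonnegativity on the whole cube forces $\rho\lesssim1/r$. A user must then click about $r^2$ times before any coordinate of $x_i$ becomes visible.

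One might hope to do better with another shape, with correlated coordinates, or with many scales at once. We show that no log-concave population does better. Our contributions are the following.

- We determine, up to constants, the largest amount of information that $\lambda$ clicks can carry about a user (Theorem 2). The bound involves no dimension, condition number, incoherence parameter or lower bound on the sampling probabilities.
- We deduce a sample complexity lower bound for *every* log-concave population and *every* core matrix (Theorem 3), and show that it is attained (Theorem 4).
- We characterize the possible spectra at each level of approximate nonnegativity (Theorem 1). We also show that a bounded condition number requires $\Omega(d)$ clusters (Corollary 1).

## 2 Related Works

**Matrix completion with an informative sampling pattern.** Besides Ledent et al. (2025), related guarantees include Yang and Ma (2026) on inexact side information and Chen et al. (2026) on informative missingness. These works take the quality of the auxiliary signal as given. We bound how good that signal can be.

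**Inference in mixture and topic models.** Kleinberg and Sandler (2004) and Arora et al. (2016) express the number of observations needed per user through a condition number of a given topic matrix. The closest information bound we know is that of Aras et al. (2019). For log-concave priors, it bounds mutual information by the square root of the total prior variance times the total Fisher information. This gives a $\sqrt\lambda$ dependence, but with a model-dependent coefficient that can be infinite in our setting. The constant in Theorem 2 is absolute.

**Convex geometry.** Exact nonnegativity is a polarity condition. Kuperberg conjectured that $\mathbb E\langle x,y\rangle^2\le d/(d+2)^2$ for independent uniform points of a symmetric convex body and its polar. Klartag (2018) disproved this. For such pairs, the slicing theorem and Santaló's inequality do bound the geometric mean of the associated singular values by $C/d$. We need control of the whole spectrum when polarity holds only with high probability. The resulting criterion has the same form as the one governing tails of Rademacher sums (Montgomery-Smith 1990).

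**Tools.** We use the third-moment bound of Letwin (2026), which extends work of Chen and Klartag (2026) and also appears in Bizeul (2026). Our perturbations by linear tilts are an infinitesimal form of the stochastic localization of Eldan (2013). Second variations at an extremal body are used in Klartag (2018). The Kannan–Lovász–Simonovits (KLS) theorem (see Bizeul, Klartag and Lehec 2026) enters only in Lemma 3, through its known link with estimation in Gaussian noise (see Li and Zadik 2026).

## 3 Main Results

### 3.1 Learning Setting and Assumptions

The letters $C,c$ denote positive absolute constants that may change between occurrences. A subscript $\varepsilon$ indicates dependence on $\varepsilon$ only.

Users have features $u_1,\dots,u_m\sim\mu$ and items have features $v_1,\dots,v_n\sim\nu$, all independent and in $\mathbb R^d$. Write $W(u,v)=\langle u,v\rangle$ and $\omega=\max(W,0)$, and set
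$$P_{ij}\propto\omega(u_i,v_j),\qquad G_{ij}=u_i^\top\underline M\,v_j$$
for a fixed core matrix $\underline M$. If all the weights vanish, take $P$ uniform.

The learner sees $M$ unlabeled and $N$ labeled entries, drawn i.i.d. from $P$. Labels carry independent $\mathcal N(0,\zeta^2)$ noise. When no inner product is negative and both sets of features span $\mathbb R^d$, this is the shared-subspace model of Ledent et al.

**Assumption 1 (No Clusters).** The laws $\mu$ and $\nu$ are log-concave, possibly supported on affine subspaces.

**Assumption 2 (Nonnegativity at Level $p$).** For independent $u\sim\mu$ and $v\sim\nu$, we have $\mathbb EW=1$ and $\mathbb P(W<0)\le e^{-p}$. Here $p\in[p_0,\infty]$, and $p_0\ge8$ is a sufficiently large absolute constant.

The condition $\mathbb EW=1$ only fixes the scale. Two values of $p$ are of particular interest.

- If the model is nonnegative for every population size, then $p=\infty$. Examples include topic models with Dirichlet parameters at least one and Poisson factorization with Gamma shapes at least one, provided the item features are also log-concave.
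- If $m\ge n$ and the sampled matrix $(\langle u_i,v_j\rangle)$ is nonnegative with probability at least $1/2$, we may take $p=\log n$. Indeed, its $n$ diagonal entries are independent, so $(1-\mathbb P(W<0))^n\ge1/2$.

Let $\sigma_1\ge\dots\ge\sigma_d$ be the singular values of the kernel $W\in L^2(\mu\otimes\nu)$. To measure the personalized part of $G$, which we assume is nonzero, put
$$g(v)=\operatorname{Cov}(\mu)^{1/2}\underline Mv,\qquad \mathsf S=\mathbb E\,gg^\top,\qquad V=\operatorname{tr}\mathsf S,\qquad r=\frac{V^2}{\operatorname{tr}\mathsf S^2}.$$
Thus $V$ is the squared error of predicting each rating by its item's population average. The effective rank $r$ equals the rank of $\mathsf S$ when its nonzero eigenvalues coincide. For $m\times n$ matrices we write $\|B\|_2^2=\frac1{mn}\sum_{ij}B_{ij}^2$, and $\bar B$ for the average entry.

### 3.2 Model

Our bounds are attained by **cube populations**. Given $\rho_1,\dots,\rho_r\ge0$, let $x,y$ be uniform on $[-\sqrt3,\sqrt3]^r$ and set
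$$u=(1,x),\qquad v=(1,\rho_1y_1,\dots,\rho_ry_r).$$
The **flat cube population** has all $\rho_k$ equal to
$$\rho=\frac{1}{600\sqrt{r\min(r,p)}}.$$

For this population we use the following estimator. Here $\gamma_2$ is the factorization norm, or max-norm, and $\xi_1,\dots,\xi_M$ are the unlabeled entries.

- **Step 1:** Find $\widehat B$ minimizing $\|B\|_2^2-\frac2\rho\left(\frac1M\sum_oB_{\xi_o}-\bar B\right)$ subject to $\gamma_2(B)\le12r$. On each side, form the span of the constant vector and the top $r+1$ singular vectors of $\widehat B$.
- **Step 2:** Fit the labels by least squares over matrices with column and row spaces in these spans. Truncate the predictions at $\pm C\sqrt{\log m}$.

### 3.3 Main Results

**Theorem 1 (Spectrum).** Under Assumptions 1 and 2,
$$\sum_k\min(\sigma_k,\,p\sigma_k^2)\le C.$$
If $m,n\ge\max(d,C)$, then with probability at least $0.9$, the ratio of the first to the $d$th singular value of $(\langle u_i,v_j\rangle)$ is at least $c\sqrt{d\min(d,p)}$.

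Conversely, if $\sum_k\min(\rho_k,p\rho_k^2)\le1/600$, the cube population satisfies both assumptions and has singular values $1,\rho_1,\dots,\rho_r$.

When the sampled matrix is nonnegative, this ratio is $\kappa_*$. The next result limits what any method can extract from clicks.

**Theorem 2 (Square-root law).** Suppose Assumptions 1 and 2 hold, and let $n,d\ge1$ and $\lambda>0$. Given the features, let a user's click counts be independent variables $A_j\sim\operatorname{Poisson}\left(\frac\lambda n\omega(u,v_j)\right)$. Then
$$I(u;A_1,\dots,A_n\mid v_1,\dots,v_n)\le C\left(\sqrt\lambda+\frac\lambda p\right).$$
For every $p$ and every $1\le\lambda\le n$, some flat cube population satisfies the reverse inequality with $c$ in place of $C$.

**Corollary 1 (Clusters).** Let $\mu$ and $\nu$ be mixtures of at most $q$ log-concave laws, with $\mathbb EW=1$. Suppose that $\mathbb P(W<0)\le e^{-p}$ for every pair of components. Then $\kappa=\sigma_1/\sigma_d$ satisfies
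$$d\le Cq\left(\kappa+\kappa^2/p\right),$$
and the information in Theorem 2 is at most $\log q+C(\sqrt{q\lambda}+\lambda/p)$.

We now return to the full matrix, with fixed sample sizes.

**Theorem 3 (Lower bound).** Suppose Assumptions 1 and 2 hold. For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ with the following property. If $m\ge n\ge\max(d,1/c_\varepsilon)$ and
$$M\le c_\varepsilon\,m\,r\min(r,p),\qquad N\le c_\varepsilon\,m\,r\min(1,\zeta^2/V),$$
then every estimator satisfies
$$\mathbb E\|\widehat G-G\|_2^2\ge(1-\varepsilon)V.$$
This holds even if the estimator knows $\mu$, $\nu$, $\underline M$ and all item features. When $\varepsilon$ is a sufficiently small absolute constant, the in-distribution risk also satisfies
$$\mathbb E\sum_{ij}P_{ij}\min\{(\widehat G_{ij}-G_{ij})^2,V\}\ge cV.$$

Below these sample sizes, personalization gains almost nothing over item averages.

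**Theorem 4 (Matching upper bound).** Let $m\ge n\ge C_\varepsilon$, $r\le n^{1/3}$, $p\ge2\log(mn)$ and $\zeta\le1$. Take the flat cube population and $G_{ij}=x_i^\top Oy_j/\sqrt r$, where $O$ is an unknown orthogonal matrix. Then $V=1$ and the effective rank is $r$. If
$$M\ge C_\varepsilon\,m\,r\min(r,p),\qquad N\ge C_\varepsilon r^2\log^2m,$$
then with probability at least $1-\varepsilon$, all the inner products $\langle u_i,v_j\rangle$ are positive and the estimator of Section 3.2 satisfies $\|\widehat G-G\|_2^2\le\varepsilon$.

Theorems 3 and 4 give the best unlabeled sample complexity that an unclustered population can have when labels are scarce and noisy:

| Nonnegativity requirement | Unlabeled samples per row |
|---|---|
| For every population size | $\Theta(r^2)$ |
| For the sampled matrix, with $\log m\asymp\log n$ | $\Theta(r\min(r,\log n))$ |

These results do not contradict the bounds of Ledent et al., which contain $\kappa_*$. They show that its growth is unavoidable without clusters, and that changing the algorithm cannot remove the resulting cost.

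## 4 Conclusion

Nonnegativity limits how strongly clicks can depend on tastes. For log-concave populations, we have determined the resulting limits on the spectrum, on information and on sample complexity, up to constants. Log-concavity excludes sparse priors, such as Dirichlet laws with small parameters, and it excludes heavy-tailed user activity. Corollary 1 covers finite mixtures. Sharp laws for those other populations remain open.

# Appendix

## A Notation and Preliminaries

The known facts (F1)–(F8) are stated in Appendix F. In the upper bounds on spectra and information we take $p$ finite. The case $p=\infty$ follows by letting $p$ grow.

By (F2), $\mathbb EW_-\le\|W\|_2e^{-p/2}\le\frac14\mathbb E|W|$ when $p_0$ is large. Hence $\mathbb E|W|\le2\,\mathbb EW$, and under Assumption 2,
$$1\le\mathbb E\omega\le\mathbb E|W|\le2,\qquad\|W\|_4\le C.\tag{1}$$

For a square-integrable kernel $K$ and $\tau>0$, define
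$$\mathcal E_\tau(K)=\sum_k\min(\sigma_k(K)^2,\tau^2)=\min_R\left\{\tau^2\operatorname{rank}R+\|K-R\|_2^2\right\}.$$
The second expression shows that $\mathcal E_\tau$ is subadditive over countable partitions of the domain into rectangles. It also gives
$$\mathcal E_\tau(K)\le2\mathcal E_\tau(K')+2\|K-K'\|_2^2.\tag{2}$$
Suppose that $\sigma_k(K)\le zs_k$, where $\sum_k\min(s_k,ps_k^2)\le C$. Since $\min(z^2s^2,\tau^2)\le\min(\tau zs,z^2s^2)$, we then have
$$\mathcal E_\tau(K)\le C(\tau z+z^2/p).\tag{3}$$

## B Bounding the Laplace Transform of an Inner Product

**Proposition 1.** Let $u\sim\mu$ and $v\sim\nu$ be independent and log-concave, with means $\bar u,\bar v$. Let $\rho_1\ge\rho_2\ge\cdots$ be the singular values of $\operatorname{Cov}(\mu)^{1/2}\operatorname{Cov}(\nu)^{1/2}$. Then
$$\log\mathbb Ee^{\langle u,v\rangle}\ge\langle\bar u,\bar v\rangle+\frac1{20}\sum_k\min(\rho_k,\rho_k^2).$$

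*Proof.* By conditioning on large balls and passing to the limit, we may assume that both laws are supported in a closed ball. Define
$$\Phi(\mu,\nu)=\sum_k\max_{0\le b\le1}\left(b\rho_k-\frac{b^2}2\right),\qquad S(\mu,\nu)=\sup_\pi\left\{\mathbb E_\pi\langle u-\bar u,v-\bar v\rangle-I_\pi(u;v)\right\},$$
where $\pi$ ranges over couplings of $\mu$ and $\nu$. We have $S\ge0$ and $\Phi\ge\frac12\sum_k\min(\rho_k,\rho_k^2)$. By (F6), $\log\mathbb Ee^{\langle u,v\rangle}\ge\langle\bar u,\bar v\rangle+S$. It therefore suffices to prove $\Phi\le LS$ for every $L>10$.

The log-concave laws on the ball form a weakly compact set, on which $\Phi$ is continuous. So is $S$. Indeed, passing one coordinate of a coupling through an optimal transport kernel cannot increase the information. It changes the other term by at most a constant multiple of the Wasserstein distance.

Hence $\Phi-LS$ has a maximizer $(\mu,\nu)$. We show that $\Phi$ vanishes there, so that the maximum is at most zero.

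Suppose instead that exactly $l\ge1$ of the $\rho_k$ are positive. There are isotropic log-concave vectors $z,z'\in\mathbb R^l$, affine in $u$ and $v$ respectively, such that on the supports
$$\langle u-\bar u,v-\bar v\rangle=z^\top Dz',\qquad D=\operatorname{diag}(\rho_1,\dots,\rho_l).$$
Put $b_k=\min(1,\rho_k)$, $\Lambda=\operatorname{diag}(b_k)$ and $T=\sum_kb_k\rho_k>0$. Let $H_i=\mathbb E[z_izz^\top]$, with entries $H_{ijk}$, and define $H_i'$ in the same way from $z'$.

Fix $i\le l$. Let $s,s'$ be uniform signs with $\mathbb Ess'=b_i$. For small $\epsilon>0$, the laws
$$\mu_s=(1+\epsilon sz_i)\mu,\qquad\nu_{s'}=(1+\epsilon s'z_i')\nu$$
are log-concave and supported in the ball. The remainders below may depend on the fixed pair $(\mu,\nu)$.

*The change in $\Phi$.* Under $\mu_s$, the vector $z$ has mean $\epsilon se_i$ and covariance $\mathrm{Id}+\epsilon sH_i-\epsilon^2e_ie_i^\top$. The square root of this covariance is
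$$R_s=\mathrm{Id}+\tfrac{\epsilon s}2H_i-\tfrac{\epsilon^2}2e_ie_i^\top-\tfrac{\epsilon^2}8H_i^2+O(\epsilon^3).$$
Define $R'_{s'}$ likewise. The singular values for the tilted pair are those of $R_sDR'_{s'}$. By von Neumann's trace inequality,
$$\Phi(\mu_s,\nu_{s'})\ge\operatorname{tr}(\Lambda R_sDR'_{s'})-\tfrac12\operatorname{tr}\Lambda^2,$$
with equality at $\epsilon=0$. Averaging over the signs gives $\mathbb E\Phi(\mu_s,\nu_{s'})\ge\Phi(\mu,\nu)-\epsilon^2\Delta_i-O(\epsilon^3)$, where
$$\Delta_i=b_i\rho_i+\tfrac18\operatorname{tr}\left(\Lambda D(H_i^2+H_i'^2)\right)-\tfrac{b_i}4\operatorname{tr}(\Lambda H_iDH_i').$$

The tensors $H,H'$ are symmetric, so (F4) gives
$$\sum_i\operatorname{tr}(\Lambda DH_i^2)=\sum_kb_k\rho_k\|H_k\|_F^2\le8T,$$
and the same holds for $H'$. The sequences $b$ and $\rho$ are similarly ordered, so $b_j\rho_k+b_k\rho_j\le b_j\rho_j+b_k\rho_k$. Therefore
$$\Big|\sum_ib_i\operatorname{tr}(\Lambda H_iDH_i')\Big|\le\sum_{ijk}b_j\rho_k|H_{ijk}H'_{ijk}|\le\sum_{ijk}b_k\rho_k|H_{ijk}H'_{ijk}|\le8T.$$
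Altogether,
$$\sum_i\Delta_i\le5T.\tag{4}$$

*The change in $S$.* Given the signs, draw $(u,v)$ from a coupling that is within $\epsilon^3$ of optimal for $S(\mu_s,\nu_{s'})$. The mixture is a coupling of $\mu$ and $\nu$. Its covariance term exceeds the average conditional covariance term by $\epsilon^2b_i\rho_i$. Its information is
$$I(u;v)=I(u;v\mid s,s')+I(u;s,s')+I(v;s,s')-I(u,v;s,s').$$
The two middle terms each equal $\epsilon^2/2+O(\epsilon^3)$.

To bound the last term, write $b=b_i$ and apply (F6) to
$$f=\epsilon\left[(s-\tfrac b2s')z_i+(s'-\tfrac b2s)z_i'\right].$$
Under the joint law, $\mathbb Ef=\epsilon^2(2-b^2)$. When the pair of signs is made independent of $(u,v)$, the function $f$ has mean zero and second moment
$$2\epsilon^2\left(1-\tfrac34b^2+\tfrac14b^3\,\mathbb Ez_iz_i'\right)\le2\epsilon^2(1-b^2/2).$$
Thus $I(u,v;s,s')\ge\epsilon^2(1-b^2/2)-O(\epsilon^3)$. Mixing therefore costs at most $\epsilon^2b_i^2/2+O(\epsilon^3)$ in information. Since $b_i\le\rho_i$,
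$$S(\mu,\nu)\ge\mathbb ES(\mu_s,\nu_{s'})+\tfrac12\epsilon^2b_i\rho_i-O(\epsilon^3).\tag{5}$$

By (4) and (5), the average changes in $\Phi-LS$, summed over $i$, total at least $\epsilon^2T(L/2-5)-O(\epsilon^3)$. This is positive for small $\epsilon$, contradicting maximality. ∎

## C Bounding the Spectrum of the Sampling Distribution

For a log-concave law $\pi$ with mean $a$, define
$$\mathcal K(\pi)=\left\{v:\ \langle a,v\rangle>0,\ \ \mathbb E_{u\sim\pi}\exp\left(-\frac p8\,\frac{\langle u,v\rangle}{\langle a,v\rangle}\right)\le2\right\}.$$
This is the cone over a convex subset of the hyperplane $\langle a,v\rangle=1$, so it is convex.

**Lemma 1.** If $\pi(W(\cdot,v)<0)\le e^{-p/2}$, then either $v\in\mathcal K(\pi)$ or $W(\cdot,v)=0$ $\pi$-almost surely. Moreover, there is an absolute constant $C_1\ge1$ such that every $v\in\mathcal K(\pi)$ satisfies $\mathbb E_\pi W(u,v)^2\le C_1\langle a,v\rangle^2$.

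*Proof.* Let $Z=\langle u,v\rangle$. The claims are immediate if $Z$ is constant. Otherwise let $F$ be its distribution function. Under the hypothesis of the first claim, (F3) gives $F(\mathbb EZ)\ge1/e>F(0)$. So $\mathbb EZ>0$, and we may rescale to $\mathbb EZ=1$. Concavity of $\log F$ gives
$$F(-t)\le\left(F(0)/F(1)\right)^t\le e^{-pt/4}\qquad(t>0).$$
Hence $\mathbb Ee^{-pZ/8}\le1+\int_0^\infty\frac p8e^{pt/8}F(-t)\,dt\le2$.

For the second claim, again rescale to $\mathbb EZ=1$. Then $\mathbb EZ_-\le\mathbb Ee^{-pZ/8}\le2$, so $\mathbb E|Z|\le5$, and (F2) applies. ∎

**Lemma 2.** Let $\nu'$ be a log-concave law concentrated on $\mathcal K(\pi)\cap\{v:\langle a,v\rangle\le z\}$. Then the singular values of $W\in L^2(\pi\otimes\nu')$ are $zs_k$, where $\sum_k\min(s_k,ps_k^2)\le C$.

*Proof.* Rescale to $z=1$. Jensen's inequality gives $\mathbb Ee^{-pW/8}\le2$. Applying Proposition 1 to $(-pu/8,v)$ yields
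$$\frac1{20}\sum_k\min\left(\frac{p\rho_k}8,\frac{p^2\rho_k^2}{64}\right)\le\log2+\frac p8,$$
where the $\rho_k$ are the singular values of the centered kernel. That kernel differs from $W$ by a kernel of rank at most two, so $s_{k+2}\le\rho_k$. Finally, $s_1,s_2\le\|W\|_2\le\sqrt{C_1}$ by Lemma 1. ∎

**Proof of Theorem 1.** The vectors $v$ with $W(\cdot,v)=0$ $\mu$-almost surely form a subspace. It does not contain the support of $\nu$, so it is $\nu$-null. By Lemma 1, Markov's inequality and (1), the convex set $\mathcal K(\mu)\cap\{\langle\bar u,v\rangle\le8\}$ has $\nu$-measure at least $1-e^{-p/2}-\frac14\ge\frac12$.

Let $\nu'$ be $\nu$ conditioned on this set. The small-ball bound in (F2) gives $\mathbb E_{\nu'}vv^\top\succeq c\,\mathbb E_\nu vv^\top$. Conditioning therefore decreases each singular value by at most a constant factor, and Lemma 2 proves the first claim.

Let $\widehat\sigma_k$ be the singular values of $(\langle u_i,v_j\rangle)/\sqrt{mn}$. Evaluating the optimal $R$ for $\mathcal E_\tau(W)$ at the sampled features, and using (3), gives
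$$d\tau^2\,\mathbb P(\widehat\sigma_d\ge\tau)\le\mathbb E\sum_k\min(\widehat\sigma_k^2,\tau^2)\le\mathcal E_\tau(W)\le C(\tau+1/p).$$
Take $\tau$ to be a large constant multiple of $1/\sqrt{d\min(d,p)}$, so that this probability is at most $0.05$. Also, $\widehat\sigma_1$ is at least the average of the $\langle u_i,v_j\rangle$. That average has mean $1$ and variance at most $C(1/m+1/n)$. This proves the second claim.

For the converse, $W-1=\sum_k\rho_kx_ky_k$ with $|x_ky_k|\le3$. The terms with $\rho_k\ge1/p$ total at most $1/4$ in absolute value. The other coefficients have squared sum at most $1/(600p)$. Hoeffding's inequality gives
$$\mathbb P(|W-1|>1/2)\le2e^{-600p/288}\le e^{-p}.\tag{6}$$
The singular values are as stated because $1,x_1,\dots,x_r$ are orthonormal, as are $1,y_1,\dots,y_r$. ∎

## D Bounding the Information in Unlabeled Samples

Clicks on items with a small click rate are especially informative, so Theorem 1 alone does not control the information. We apply Lemma 2 to the *posterior*, separately at each scale of the predicted rate.

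### D.1 The Upper Bound in Theorem 2

Given $u$, generate an auxiliary Poisson process with intensity $\omega(u,v)\,\nu(dv)\,dt$, independently of the actual items and counts. Let $\mathcal F_t$ be its history up to time $t$. The posterior of $u$ is
$$\pi_t(du)\propto\exp\left(-t\int\omega(u,v)\,\nu(dv)\right)\prod_{\text{observed }v}\omega(u,v)\ \mu(du).$$
As a function of $u$, each $\omega(u,v)$ is both convex and log-concave. Hence $\pi_t$ is log-concave. Write $a_t$ for its mean.

Let $v\sim\nu$ be a fresh item, and set
$$\eta=1/p,\qquad\omega_t=\mathbb E[\omega\mid\mathcal F_t,v],\qquad h(t)=\mathbb E\frac{(\omega-\omega_t)^2}{\omega_t+\eta}.$$
Note that $\omega_t\ge\langle a_t,v\rangle$.

Call $v$ *bad at time $t$* if $v\notin\mathcal K(\pi_t)$ and $W(\cdot,v)$ is not $\pi_t$-almost surely zero. By Lemma 1 and Markov's inequality, this has probability at most $e^{-p/2}$. Hence (1) gives
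$$\eta^{-1}\,\mathbb E[W^2;\ v\text{ is bad or }W<0]\le Cpe^{-p/4}\le C\eta.\tag{7}$$
If $v$ is not bad, Lemma 1 gives
$$\operatorname{Var}(\omega\mid\mathcal F_t,v)\le C_1\omega_t^2.\tag{8}$$
In particular, $h(t)\le C$ for all $t\ge0$.

**Step 1: the weighted kernel is nearly of low rank.** Let $K_t=\omega/\sqrt{\omega_t+\eta}$, viewed in $L^2(\pi_t\otimes\nu)$. We claim that
$$\mathbb E\,\mathcal E_\tau(K_t)\le C(\tau+\eta).\tag{9}$$
By (2) and (7), it suffices to prove this for $W\,\mathbf 1_{v\in\mathcal K(\pi_t)}/\sqrt{\omega_t+\eta}$.

Partition the cone into the convex sets
$$S_l=\mathcal K(\pi_t)\cap\{2^{l-1}<\langle a_t,v\rangle\le2^l\},\qquad l\in\mathbb Z,$$
and put $w_l=2^l\nu(S_l)$. When $w_l>0$, apply Lemma 2 to $\nu$ conditioned on $S_l$. The denominator is at least $2^{(l-1)/2}$ there. So this part of the kernel has singular values at most $\sqrt{2w_l}\,s_k$, and by (3) it contributes at most $C(\tau\sqrt{w_l}+\eta w_l)$.

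The variable $\langle a_t,v\rangle=\mathbb E[W\mid\mathcal F_t,v]$ has second moment at most $C$. Thus $\mathbb Ew_l\le C2^{-|l|}$, and summing over $l$ proves (9).

**Step 2: estimation from the interval $(t,2t]$.** Condition on $\mathcal F_t$. Let $e_1,\dots,e_k\in L^2(\nu)$ be the right singular functions of $K_t$ whose singular values exceed $t^{-1/2}$. Define
$$Z_j=\frac1t\sum_{v\text{ observed in }(t,2t]}\frac{e_j(v)}{\sqrt{\omega_t(v)+\eta}}.$$
Given $u$, this has mean $\int K_t(u,\cdot)e_j\,d\nu$. Its conditional variance is $\frac1t\int e_j^2\frac{\omega}{\omega_t+\eta}d\nu$, whose average under $\pi_t$ is at most $1/t$.

Hence $\sum_jZ_je_j$ estimates $K_t(u,\cdot)$ with mean squared error at most $\mathcal E_{1/\sqrt t}(K_t)$. The conditional mean given $\mathcal F_{2t}$ does at least as well. By (9),
$$\mathbb E\frac{(\omega-\omega_{2t})^2}{\omega_t+\eta}\le C(t^{-1/2}+\eta).\tag{10}$$

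**Step 3: updating the denominator.** Put $\gamma=1/(8C_1)$ and let $\mathcal D$ be the event $\{\omega_{2t}+\eta<\gamma(\omega_t+\eta)\}$. By (10), the complement of $\mathcal D$ contributes at most $C(t^{-1/2}+\eta)$ to $h(2t)$. By (7), items that are bad at time $2t$ contribute at most $C\eta$.

On $\mathcal D$ we have $\omega_t-\omega_{2t}\ge(\omega_t+\eta)/2$. By (8) and Jensen's inequality, the remaining contribution is at most
$$C_1\gamma\,\mathbb E[\omega_t+\eta;\mathcal D]\le4C_1\gamma\,\mathbb E\frac{(\omega_t-\omega_{2t})^2}{\omega_t+\eta}\le\tfrac12h(t).$$
Thus $h(2t)\le\frac12h(t)+C(t^{-1/2}+\eta)$. Since $h$ is bounded on $(0,1]$ and $\frac12<\frac1{\sqrt2}$, induction gives
$$h(t)\le C(t^{-1/2}+\eta)\qquad(t>0).\tag{11}$$

**Step 4: summing the information.** Mutual information is at most the expected divergence from any reference law that does not depend on $u$. We use the Poisson law with rate $\omega_t+\eta$, together with
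$$\operatorname{KL}(\operatorname{Poisson}(x)\,\|\,\operatorname{Poisson}(y))\le(x-y)^2/y.$$
For $t'>t\ge0$, this gives
$$I(u;\mathcal F_{t'}\mid\mathcal F_t)\le(t'-t)(h(t)+\eta),\qquad I(u;A\mid v_1,\dots,v_n,\mathcal F_\lambda)\le\lambda(h(\lambda)+\eta).$$
The first bound shows that $I(u;\mathcal F_t)\to0$ as $t\to0$. Summing it over the intervals $(2^{-j-1}\lambda,2^{-j}\lambda]$ and using (11) gives $I(u;\mathcal F_\lambda)\le C(\sqrt\lambda+\lambda\eta)$. Adding the second bound proves the claim by the chain rule. ∎

### D.2 The Lower Bound in Theorem 2

Take the flat cube population with $r=\lceil\sqrt\lambda+\lambda/p\rceil$. Considering $\lambda\le p^2$ and $\lambda>p^2$ separately shows that $\lambda\rho^2\ge c$. Fix $k$, and let
$$Z=\sum_j(A_j-\lambda/n)\,y_{jk},\qquad W'=W-\rho x_ky_k.$$

The variable $W'$ is independent of $(x_k,y_k)$. By monotonicity, $\mathbb E[\omega x_ky_k\mid W']\ge0$. This conditional expectation equals $\rho$ when $W'\ge1$, an event of probability at least $1/2$. Hence $\mathbb EZx_k\ge\lambda\rho/2$.

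Since $|\omega-\max(W',0)|\le\rho|x_ky_k|$, we have $|\mathbb E[Z\mid x]|\le\lambda\rho|x_k|$. Also, $\mathbb E\operatorname{Var}(Z\mid x)\le C(\lambda+\lambda^2/n)\le C\lambda$. Thus the squared correlation of $Z$ and $x_k$ is at least $c\lambda\rho^2/(1+\lambda\rho^2)\ge c$.

As $x_k$ is bounded, Pinsker's inequality gives $I(x_k;A\mid v_1,\dots,v_n)\ge c$. The coordinates of $x$ are independent, so the total information is at least $cr$. ∎

### D.3 Proof of Corollary 1

Let $\alpha_a,\beta_b$ be the mixture weights, and put $w_{ab}=\mathbb E[W\mid a,b]$. By the argument for (1), $w_{ab}>0$ unless $W$ vanishes on that block.

The matrix $Z_{ab}=\sqrt{\alpha_a\beta_b}\,w_{ab}$ is a compression of $W$, so $\|Z\|\le\sigma_1$. Applying Theorem 1 and (3) to each block gives
$$\mathcal E_\tau(W)\le C\sum_{ab}\left(\tau Z_{ab}+Z_{ab}^2/p\right)\le Cq\left(\tau\sigma_1+\sigma_1^2/p\right).$$
Taking $\tau=\sigma_d$ proves the first claim.

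For the second, reveal the user's component $a$, at a cost of at most $\log q$, and condition on the items' components. Suppose that component $b$ contains $n_b$ items. The counts from different components are independent given $u$, so their information is subadditive. Apply Theorem 2 to component $b$ with $\lambda_b=\lambda n_bw_{ab}/n$. Since $\mathbb E\sum_b\lambda_b=\lambda$, we have $\mathbb E\sum_b\sqrt{\lambda_b}\le\sqrt{q\lambda}$. ∎

## E Proof of the Matrix Completion Results

**Lemma 3.** Let $X$ be isotropic and log-concave, and let $Y$ be any random variable. For every $t>0$, there is a matrix $E$ such that
$$\operatorname{Cov}(\mathbb E[X\mid Y])\preceq Ct\,\mathrm{Id}+E,\qquad0\preceq E\preceq\mathrm{Id},\qquad\operatorname{tr}E\le2I(X;Y)/t.$$

*Proof.* Let $Z=X+t^{-1/2}\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. Let $E$ be the covariance of $\mathbb E[X\mid Y,Z]-\mathbb E[X\mid Z]$. Orthogonality of martingale increments gives
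$$\operatorname{Cov}(\mathbb E[X\mid Y])\preceq\operatorname{Cov}(\mathbb E[X\mid Z])+E\preceq\mathrm{Id}.$$
Given $Z$, the law of $X$ is $t$-strongly log-concave. By (F6), $\operatorname{tr}E\le\frac2tI(X;Y\mid Z)\le\frac2tI(X;Y)$.

For a unit vector $\theta$, put $f(Z)=\mathbb E[\langle\theta,X\rangle\mid Z]$ and $\psi(x)=\mathbb Ef(x+t^{-1/2}\Gamma)$. Then $\nabla\psi(x)=\sqrt t\,\mathbb E[\Gamma f(x+t^{-1/2}\Gamma)]$. Bessel's inequality gives $\mathbb E|\nabla\psi(X)|^2\le t\,\mathbb Ef^2$. By (F5),
$$\mathbb Ef^2=\mathbb E[\langle\theta,X\rangle\psi(X)]\le\sqrt{\operatorname{Var}\psi(X)}\le\sqrt{Ct\,\mathbb Ef^2}.$$
Hence $\operatorname{Cov}(\mathbb E[X\mid Z])\preceq Ct\,\mathrm{Id}$. ∎

**Proof of Theorem 3.**

*Poissonization.* Fix $L\ge4$ and write $\omega_{ij}=\omega(u_i,v_j)$. Give entry $(i,j)$ independent Poisson numbers of unlabeled and labeled samples, with means $LM\omega_{ij}/(mn)$ and $LN\omega_{ij}/(mn)$. Let $\mathcal G$ be the event that the totals are at least $M$ and $N$.

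By (1) and Chebyshev's inequality, $\mathbb P(\bar\omega<1/2)\le C/n$. Hence $\mathbb P(\mathcal G^c)\le C/n+C/L$. Given the features and $\mathcal G$, random subsamples of sizes $M$ and $N$ have the law of the original data. The original risk is therefore at least the expected loss on $\mathcal G$ in the Poisson experiment.

*Information about one user.* Given the item features, the rows of the Poisson experiment are independent. Apply Theorem 2 to a row's combined counts, with $\lambda=L(M+N)/m$. Their division into labeled and unlabeled samples adds no information.

Put $\widetilde G=(u-\bar u)^\top\underline Mv$. By (F2), $\mathbb E\widetilde G^4\le CV^2$. Comparing each label with $\mathcal N(\bar u^\top\underline Mv,\zeta^2)$ shows that the labels add at most
$$\frac{LN}{2m\zeta^2}\,\mathbb E[\omega\widetilde G^2]\le\frac{CLNV}{m\zeta^2}.$$
The total information $J$ about one user, conditional on the items, therefore satisfies
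$$J/r\le C\left(\sqrt{Lc_\varepsilon}+Lc_\varepsilon\right).$$

*Squared error.* Let $\widehat{\mathsf S}=\frac1n\sum_jg(v_j)g(v_j)^\top$. Since $r\le d\le n$, (F2) gives
$$\mathbb E\operatorname{tr}\widehat{\mathsf S}^2\le\operatorname{tr}\mathsf S^2+\mathbb E|g|^4/n\le CV^2/r.$$
Let $T$ be the posterior variance of $G_{ij}$ at a uniformly random entry. Apply Lemma 3, conditionally on the items, to the whitened user feature in the range of $\operatorname{Cov}(\mu)$. Using $\operatorname{tr}(\widehat{\mathsf S}E)\le\|\widehat{\mathsf S}\|_F\sqrt{\operatorname{tr}E}$ and Cauchy–Schwarz, we obtain
$$\mathbb ET\ge V\left(1-Ct-C\sqrt{J/(tr)}\right).$$
Moreover, $\mathbb ET^2\le\mathbb E\widetilde G^4\le CV^2$. The event $\mathcal G$ is determined by the data, so the risk is at least
$$\mathbb E[T;\mathcal G]\ge\mathbb ET-CV\sqrt{\mathbb P(\mathcal G^c)}.$$
Choose $t$ small, then $L$ large, and then $c_\varepsilon$ small. This proves the first claim, and we may also arrange that $\mathbb P(\mathcal G^c)\le\varepsilon$.

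*In-distribution error.* Suppose $\varepsilon\le1/2$. The Paley–Zygmund inequality gives $\mathbb P(T\ge V/4)\ge c_1$, where $c_1$ depends only on the constant in (F2). The posterior of $G_{ij}$ is log-concave. By the density bound in (F3),
$$\mathbb P\left(|\widehat G_{ij}-G_{ij}|\ge\sqrt V/8,\ \mathcal G\right)\ge c_1/2-\varepsilon.$$
On the other hand, for $0<\delta<1$, (F2) and (1) give
$$\mathbb P(mnP_{ij}<\delta^2)\le\mathbb P(W<\delta)+\mathbb P(\bar\omega>1/\delta)\le e^{-p}+C\sqrt\delta.$$
Choose the absolute constants $p_0,\delta,\varepsilon$ so that $e^{-p_0}+C\sqrt\delta+\varepsilon\le c_1/4$. Then with probability at least $c_1/4$, the event $\mathcal G$ holds, the error is at least $\sqrt V/8$, and $mnP_{ij}\ge\delta^2$. This proves the second claim. ∎

**Proof of Theorem 4.** Let $X,Y$ have rows $x_i,y_j$. With probability tending to one as $n\to\infty$, all of the following hold:

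- Every $\langle u_i,v_j\rangle$ lies in $[1/2,3/2]$, by (6).
- The eigenvalues of $X^\top X/m$ and $Y^\top Y/n$ lie in $[1/2,2]$. Indeed, the expected squared Frobenius distance of each matrix from $\mathrm{Id}$ is at most $9r^2/n$.
- Every $|G_{ij}|$ is at most $C\sqrt{\log m}$, by Hoeffding's inequality given $y_j$.

Fix such features. Put $K=XY^\top$ and $w=1+\rho\bar K\in[1/2,3/2]$. Then $mnP_{ij}=1+\rho B^*_{ij}$, where $B^*_{ij}=(K_{ij}-\bar K)/w$. This matrix has rank at most $r+1$, and $\gamma_2(B^*)\le12r$.

The objective in Step 1 has expectation $\|B-B^*\|_2^2-\|B^*\|_2^2$. By (F7),
$$\mathbb E\|\widehat B-B^*\|_2^2\le Cr\delta,\qquad\delta:=\rho^{-1}\sqrt{m/M}.$$
Let $\Pi,\Pi'$ be the projections onto the two spans. By the Eckart–Young theorem, $\|(\mathrm{Id}-\Pi)B^*\|_2\le2\|\widehat B-B^*\|_2$. Also, $(\mathrm{Id}-\Pi)K=w(\mathrm{Id}-\Pi)B^*$. The bounds on $Y^\top Y/n$ now give
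$$\mathbb E\|(\mathrm{Id}-\Pi)G\|_2^2\le\frac4r\,\mathbb E\|(\mathrm{Id}-\Pi)K\|_2^2\le C\delta.$$
The same holds on the right, so $\mathbb E\|G-\Pi G\Pi'\|_2^2\le C\delta$.

Step 2 regresses on a space of dimension at most $(r+2)^2$, chosen independently of the labels. Since $mnP_{ij}\in[1/3,3]$, (F8) gives
$$\mathbb E\|\widehat G-G\|_2^2\le C\delta+C\,\frac{r^2\log m\,\log N}N.$$
For $C_\varepsilon$ large, the right side is at most $\varepsilon^2/2$. Markov's inequality completes the proof. ∎

## F Known Results Required for the Proofs

None of the following statements is new.

**(F1)** Log-concavity is preserved by affine maps, weak limits, conditioning on convex sets, and reweighting by log-concave functions. A log-concave law has a density on the affine hull of its support (Borell 1974).

**(F2)** For a log-concave vector $X$ and a seminorm $f$, we have $\|f(X)\|_4\le C\,\mathbb Ef(X)$ and $\mathbb P(f(X)<t\,\mathbb Ef(X))\le Ct$ (Borell 1974; Latała 1999). Applying each bound twice shows that a bilinear form $Z$ in two independent log-concave vectors satisfies $\|Z\|_4\le C\,\mathbb E|Z|$ and $\mathbb P(|Z|<t\,\mathbb E|Z|)\le C\sqrt t$.

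**(F3)** A nonconstant real log-concave variable $Z$ has a continuous log-concave distribution function $F$, with $F(\mathbb EZ)\ge1/e$. Its density is at most $(\operatorname{Var}Z)^{-1/2}$ (see Lovász and Vempala 2007).

**(F4)** If $X$ is isotropic and log-concave and $|\theta|=1$, then $\|\mathbb E[\langle\theta,X\rangle XX^\top]\|_F^2\le8$ (Letwin 2026, Theorem 1.2 and the proof of Theorem 1.1; Bizeul 2026, Corollary A.4).

**(F5)** If $X$ is isotropic and log-concave, then $\operatorname{Var}f(X)\le C\,\mathbb E|\nabla f(X)|^2$ for locally Lipschitz $f$. This is the KLS theorem (see Bizeul, Klartag and Lehec 2026).

**(F6)** The Donsker–Varadhan inequality states that $\mathbb E_Qf\le\operatorname{KL}(Q\|R)+\log\mathbb E_Re^f$. A $t$-strongly log-concave law $R$ is subgaussian with variance proxy $1/t$, so it follows that $|\mathbb E_QX-\mathbb E_RX|^2\le\frac2t\operatorname{KL}(Q\|R)$.

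**(F7)** For i.i.d. entries $\xi_o$ from any distribution on $[m]\times[n]$,
$$\mathbb E\sup_{\gamma_2(B)\le1}\Big|\frac1M\sum_oB_{\xi_o}-\mathbb EB_\xi\Big|\le C\sqrt{\frac{m+n}M}.$$
This follows from Grothendieck's inequality and a union bound over rank-one sign matrices (Srebro and Shraibman 2005).

**(F8)** Suppose that a regression function $f$ is bounded by $B$ and that the noise variance is at most $\zeta^2$. Least squares on $N$ samples over a $k$-dimensional linear space $\mathcal H$, truncated at $\pm B$, has expected squared $L^2(P)$ error at most
$$C\max(\zeta^2,B^2)\frac{k(1+\log N)}N+8\inf_{f'\in\mathcal H}\|f'-f\|_{L^2(P)}^2$$
(Györfi et al. 2002, Theorem 11.3).
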